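\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]

\title{\bf Minimax sample complexity of learning LTI-ss systems with input from empirical loss}
\author{Claude}
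\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how long a single trajectory must be in order to learn a linear time-invariant (LTI) predictor whose infinite-horizon loss is within a factor $1+\varepsilon$ of that of the Kalman predictor. For Gaussian systems with $n$ states, $m$ inputs and outputs in total, and stability margin $\gamma\ge0$, the answer is
\[
\frac{nm}{\varepsilon}+nm\,\min\Big\{\frac1\gamma,\frac n\varepsilon\Big\}
\]
up to a power of $\ln(nm/\varepsilon)$. No bound on gains, excitation or conditioning is assumed. Thus the class of all stable systems is learnable without any margin, but it needs $n^2m/\varepsilon$ samples, which is $n$ times what a parameter count suggests. The upper bound comes with a generalization bound that contains no constant depending on the system or on the model. It holds for every model with white residuals, once notch filters are placed at the poles and zeros of that model.
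\end{abstract}

\section{Introduction}
A predictor obtained by system identification is fitted to a finite record and then used for a much longer time. Its quality is therefore measured by its steady-state prediction error, called the generalization loss \cite{Ljung,Source}. In this paper we find the amount of data which is necessary and sufficient to make this loss nearly optimal for stochastic LTI systems with inputs.

\textbf{Motivation}
Eringis, Leth, Tan, Wisniewski and Petreczky \cite{Source} bounded the generalization loss by the empirical loss plus a PAC-Bayesian error term, and named oracle inequalities as a goal for later work. Their error term involves $\ell_1$ norms of the predictors and of the unknown system. It cannot be evaluated from the data alone, and it diverges when a gain grows or a pole approaches the unit circle.

There is a real obstruction behind this. A slow mode can be invisible in the residuals of a fitted model and still dominate its steady-state error (Section \ref{sec:ex}). So it is not evident that any number of samples suffices for all stable systems of a given order. Nor do the existing bounds tell us which system constants are needed, or when the classical rate ``number of parameters over number of samples'' sets in.

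\textbf{Contribution}
We answer these questions, up to logarithmic factors, for the Gaussian data generator of \cite{Source}. Let $N$ be the length of the trajectory.
\begin{itemize}
\item We prove a generalization bound which can be evaluated from the data. It holds simultaneously for all models that pass a whiteness test, after an explicit modification of their predictors (Theorem \ref{thm:cert}).
\item Minimizing the empirical loss over these models gives relative excess loss $\tilde O(n^2m/N)$, for $N\ge\tilde O(n^2m)$, uniformly over all stable systems (Theorem \ref{thm:oracle}).
\item No algorithm does better, whatever the order of the predictor it returns, although the systems have only $O(nm)$ dynamic parameters (Theorem \ref{thm:lower}).
\item With a margin $\gamma$, this lower bound persists until $N$ is of order $nm/\gamma$. A logarithmic factor later, the rate is $\tilde O(nm/N)$ (Theorem \ref{thm:margin}). Hence $nm/\gamma$ is the optimal burn-in time for the classical rate.
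\end{itemize}
The results are statistical. Like the prediction error method, the estimator solves a non-convex problem, and we make no claim about running time.

\textbf{Related work}
We compare with three lines of work, and then credit the tools we use.

\textbf{PAC-Bayesian bounds for state-space models.}
For Gaussian noise the error term of \cite{Source} does not tend to zero. Bounds that do were given in \cite{Renyi,Petreczky}. The second of these is the closest work to ours. It obtains the rate $(\ln N)^{3/2}/\sqrt N$ for the quadratic loss and sub-Gaussian noise. It assumes a uniformly stable and bounded predictor class, and its constants depend on weighted $\ell_1$ norms of the data generator. These results cover more noise distributions than ours, and they apply to unmodified predictors.

\textbf{Finite-sample bounds for prediction.}
Stamouli, Ziemann and Pappas \cite{Stamouli} prove the classical rate for the prediction error method, after a burn-in time that depends on mixing, excitation and identifiability constants. Tsiamis, Matni and Pappas \cite{TMP} bound the steady-state error of a learned Kalman filter. Their bound grows with the inverse margins, and they ask whether other architectures can avoid the dependence on the margin of the state matrix. For output prediction, we show that they can, and we find the price. Recovering the parameters can need exponentially many samples \cite{Hard}.

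\textbf{Online prediction.}
Regret bounds are available for marginally stable systems, e.g.\ \cite{Ghai,Online}. There the predictor is updated after every sample. Such bounds do not control the loss of one fixed filter on an infinite horizon.

\textbf{Tools.}
Whiteness tests are classical in model validation \cite{Ljung,LjungGuo}, and our notch filter has the form used in \cite{Nehorai}. A cost quadratic in the number of prescribed zeros is known for polynomials on the circle \cite{Totik}. Lemma \ref{lem:white} follows the usual treatment of random Toeplitz matrices \cite{Meckes}. Lemma \ref{lem:remez} is an inequality of Remez type, cf.\ \cite{BE}. Lemma \ref{lem:wegner} uses Wegner's shift argument \cite{Wegner} and the squaring of a filter, a device from adaptive denoising \cite{HJNO}. We also use barycentric spanners \cite{AK}, the offset inequality \cite{LRS,Stamouli}, and the Gaussian-prior method for lower bounds in regression \cite{Mourtada}.

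\textbf{Paper Outline}
Section \ref{sec:prob} states the problem and Section \ref{sec:frame} defines the estimator. Section \ref{sec:main} contains the main results, and Section \ref{sec:margin} treats systems with a margin. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{Problem formulation}\label{sec:prob}
\subsection*{Notation and terminology}
The variable $z$ stands for the delay: a filter $X(z)=\sum_kX_kz^k$ acts by $(Xs)(t)=\sum_kX_ks(t-k)$. Unless stated otherwise, integrals are over the unit circle, with its measure normalized to one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For filters, $\|X\|_2^2=\int\|X\|_F^2$ and $\|X\|_\infty=\max_{|z|=1}\|X(z)\|$. The letters $c,c'$ denote positive absolute constants which may change from line to line, and $a\lesssim b$ means $a\le cb$.

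Fix $n\ge1$, $n_y\ge1$ and $m=n_y+n_u\ge2$. A \emph{model} is a tuple $\theta=(A,K,C,Q)$ of real matrices of sizes $n\times n$, $n\times m$, $m\times n$, $m\times m$, such that $Q$ is positive definite and all eigenvalues of $A$ and $A-KC$ lie in the open unit disc. These $2n$ eigenvalues are the poles and zeros of $\theta$. For $\gamma\in[0,1]$, let $\Theta_\gamma$ be the set of models whose poles and zeros have modulus at most $1-\gamma$. Thus $\Theta_0$ is the set of all models. Minimality is not required, so $n$ is only an upper bound on the order.

Factor $Q=\Lambda\Lambda^T$ with $\Lambda$ upper triangular with positive diagonal. Let $\Lambda_{11}$ be its leading $n_y\times n_y$ block, and put
\begin{gather*}
G_\theta(z)=\big(I+zC(I-zA)^{-1}K\big)\Lambda,\qquad \Gamma_\theta=[\Lambda_{11},\,0]\in\mathbb R^{n_y\times m},\\
W_\theta(z)=G_\theta(z)^{-1}=\Lambda^{-1}\big(I-zC(I-z(A-KC))^{-1}K\big).
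\end{gather*}

\begin{Assumption}[Data generator]\label{as:gen}
The process $\w=[\y^T,\bu^T]^T$ is the stationary solution of
\[
\x(t+1)=A_g\x(t)+K_g\Lambda_g\e(t),\qquad \w(t)=C_g\x(t)+\Lambda_g\e(t),
\]
where $\theta_g\in\Theta_0$ is unknown and the $\e(t)$ are i.i.d.\ $\mathcal N(0,I_m)$. The data are $\w(0),\dots,\w(N-1)$.
\end{Assumption}
This is the Gaussian generator of \cite{Source}, with nonsingular innovation covariance. It allows coloured inputs and feedback. The subscript $g$ always refers to $\theta_g$, so $\w=G_g\e$.

\textbf{Class of predictors}
A predictor is a stable LTI system of any order which estimates $\y(t)$ from $\bu(t)$ and the past of $\w$. We identify it with its \emph{error filter} $V$, defined by $\y-\hat\y=V\w$. This is a real rational $n_y\times m$ matrix with no poles in $|z|\le1$ and with $V(0)=[I,\,*]$. Its \emph{generalization loss} is
\[
\cL(V)=\bE|(V\w)(t)|^2=\|VG_g\|_2^2 .
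\]
For a learned $V$ the expectation is taken with $V$ held fixed. By ergodicity, $\cL(V)$ is also the long-run average squared error on the continuation of the training trajectory.

The Kalman predictor of a model $\theta$ has error filter $V_\theta=\Gamma_\theta W_\theta$. For every $V$, the first $n_y$ columns of $(VG_g)(0)$ are those of $\Gamma_g$. Hence the smallest possible loss is $\cL_*=\|\Gamma_g\|_F^2=\cL(V_g)$.

\begin{Problem}[Learning problem]
A learning algorithm is a measurable, possibly randomized, map from the data to predictors. Find the least $N=N_*(\varepsilon,\gamma)$ for which some algorithm returns $V$ with
\[
\bP\big(\cL(V)\le(1+\varepsilon)\cL_*\big)\ge3/4\qquad\text{for every }\theta_g\in\Theta_\gamma .
\]
\end{Problem}

\section{Validation Framework}\label{sec:frame}
Fix $\delta\in(0,1/2]$ and set
\begin{equation}\label{eq:par}
L=\ln\frac N\delta,\qquad T=\Big\lfloor\frac{c_1N}{mL}\Big\rfloor,\qquad R=\lceil c_2L\rceil,\qquad \lambda=\frac{c_3nL^2}{T}.
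\end{equation}
Our upper bounds assume
\begin{equation}\label{eq:burn}
N\ge c_4\,nmL^3 .
\end{equation}
The $c_i$ are absolute constants: $c_1$ is small, and then $c_2,c_3,c_4$ are chosen large, in this order. Thus $\lambda$ is of order $nmL^3/N$.

For a model $\theta$ and an initial state $\hat x(0)=x\in\mathbb R^n$, define the normalized residual $\nu$ and the prediction error $r$ by
\begin{equation}\label{eq:res}
\nu(t)=\Lambda^{-1}\big(\w(t)-C\hat x(t)\big),\qquad \hat x(t+1)=A\hat x(t)+K\Lambda\nu(t),\qquad r(t)=\Gamma_\theta\nu(t).
\end{equation}
For the \emph{true pair} $(\theta_g,\x(0))$ we have $\nu=\e$. Let $\cT=\{2T,\dots,N-1\}$ and $\langle s\rangle^2=(N-2T)^{-1}\sum_{t\in\cT}|s(t)|^2$.

\begin{Definition}[Whiteness test]
The pair $(\theta,x)$ is \emph{validated} if
\begin{equation}\label{eq:test}
\tfrac12\|X\|_2^2\le\langle X\nu\rangle^2\le2\|X\|_2^2
\end{equation}
for all $1\times m$ polynomials $X$ of degree less than $T$, real or complex. Equivalently, the sample second moment matrix of $(\nu(t),\dots,\nu(t-T+1))$ over $\cT$ has its spectrum in $[1/2,2]$.
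\end{Definition}

\begin{Definition}[Empirical loss]
With weights $\omega_t=\min\{1,(1+\lambda/2)^{t-2T}\}$ and $\Omega=\sum_{t=0}^{N-1}\omega_t$,
\[
\hL(\theta,x)=\frac1\Omega\sum_{t=0}^{N-1}\omega_t|r(t)|^2 .
\]
\end{Definition}

\begin{Definition}[Notched predictor]
Let $\alpha$ run over the $2n$ poles and zeros of $\theta$ and the two numbers $\pm1$. Put
\[
b_\alpha(z)=\frac{1-\alpha z}{1+\lambda-\alpha z},\qquad b_\theta=\prod_\alpha b_\alpha^{21},\qquad \tilde V_\theta=\Big(\frac{b_\theta}{b_\theta(0)}\Big)^RV_\theta .
\]
\end{Definition}
The filter $\tilde V_\theta$ is an error filter of order $O(nn_yL)$. It suppresses the frequencies at which the model has poles or zeros close to the unit circle. At the other frequencies it amplifies the error, by at most $b_\theta(0)^{-R}\le\exp(cn\lambda L)$.

\section{Main Results}\label{sec:main}
\begin{Theorem}[Sample complexity]\label{thm:main}
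Let $n\ge3$, $\varepsilon\in(0,1]$, $\gamma\in[0,1]$, and $M=nm/\varepsilon+nm\min\{1/\gamma,n/\varepsilon\}$. Then
\[
c\,M\le N_*(\varepsilon,\gamma)\le c'M\ln^4(nm/\varepsilon).
\]
In particular, $N_*(\varepsilon,0)$ is of order $n^2m/\varepsilon$ up to the logarithmic factor.
\end{Theorem}
This follows from the next three theorems and Theorem \ref{thm:margin}; see Appendix \ref{app:end}.

\begin{Theorem}[Generalization bound]\label{thm:cert}
Assume \eqref{eq:burn}. For every $\theta_g\in\Theta_0$, with probability at least $1-\delta$, the true pair is validated and every validated pair $(\theta,x)\in\Theta_0\times\mathbb R^n$ satisfies
\[
\cL(\tilde V_\theta)\le\exp\Big(c\sqrt{\frac{nmL}{N}}+c\,\frac{n^2mL^4}{\delta N}\Big)\,\hL(\theta,x).
\]
\end{Theorem}
The bound does not depend on how the pair was found. It may be averaged over any posterior supported on validated pairs, with no prior and no divergence term.

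\begin{Theorem}[Oracle inequality]\label{thm:oracle}
On the same event, every validated pair with
\begin{equation}\label{eq:erm}
\hL(\theta,x)\le(1+1/N)\,\hL(\theta_g,\x(0))
\end{equation}
satisfies
\[
\cL(\tilde V_\theta)\le\exp\Big(c\,\frac{n^2mL^4}{\delta N}\Big)\,\cL_* .
\]
\end{Theorem}
The learning algorithm is therefore to minimize $\hL$ over validated pairs, up to a factor $1+1/N$, and to return $\tilde V_\theta$. On the event above the infimum is positive, by Theorem \ref{thm:cert}, so such a pair exists and satisfies \eqref{eq:erm}. The problem is semialgebraic, so the choice can be made measurably. If there is no such pair, return $\hat\y=0$. Both theorems are proved in Appendix \ref{app:emp}.

\begin{Theorem}[Lower bounds]\label{thm:lower}
For every learning algorithm the following hold.
\begin{enumerate}
\item[(a)] For $N\ge1$ there is $\theta_g\in\Theta_1$ for which $\cL(V)\ge(1+c\,nm/N)\cL_*$ with probability at least $0.9$.
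\item[(b)] For $n\ge3$ and $N\ge nm$ there is $\theta_g\in\Theta_{cnm/N}$ for which $\cL(V)\ge\exp(c\,n^2m/N)\cL_*$ with probability at least $0.9$.
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:lower}. The hard systems are in open loop, with white input and white output noise. For fixed $\delta$, Theorems \ref{thm:oracle} and \ref{thm:lower}(b) determine the minimax value of $\ln(\cL/\cL_*)$ within a factor $O(L^4)$ in the whole range \eqref{eq:burn}. This includes sample sizes at which the ratio is very large.

\begin{Remark}[Idea of the upper bound]
The test bounds the transfer function $W_\theta G_g$ from $\e$ to the residual, except on a small set of frequencies. A Remez inequality extends the bound to all frequencies, but only after notching with both $b_\theta$ and the unknown $b_g$. The main step is to remove $b_g$. Lemma \ref{lem:wegner} shows that if a filter $h$, however it was chosen, makes one trajectory of a stationary Gaussian process small, then $h^4$ makes its variance small. The loss is polynomial and does not depend on the process. A local small-ball argument then reduces this loss to the stated rate.
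\end{Remark}

\section{Case of a stability margin}\label{sec:margin}
When the margin exceeds $\lambda$, no notch is needed and a factor $n$ disappears.

\begin{Theorem}\label{thm:margin}
Assume \eqref{eq:burn} and $\theta_g\in\Theta_\lambda$. With probability at least $1-\delta$, the true pair is validated and every validated pair $(\theta,x)\in\Theta_\lambda\times\mathbb R^n$ satisfies
\[
\cL(V_\theta)\le\Big(1+c\sqrt{\frac{nmL}N}\Big)\hL(\theta,x).
\]
If the pair also satisfies \eqref{eq:erm}, then $\cL(V_\theta)\le(1+c\,nmL/N)\,\cL_*$.
\end{Theorem}
The proof is in Appendix \ref{app:emp}. On $\Theta_\gamma$ the relative excess loss is thus $O(nmL/N)$ once $N\ge c'nmL^3/\gamma$. By Theorem \ref{thm:lower}(b) it is at least $c\,n^2m/N$ for $nm\le N\le c\,nm/\gamma$.

\section{Examples}\label{sec:ex}
Take $n_y=n_u=1$. Let $\bv_1,\bv_2$ be standard white noises, and let $\bs_1,\bs_2$ be Gaussian AR(1) processes with unit variance and pole $\rho$, all independent. We fix $N$ and let $\rho\to1$. In each example $\cL_*\to1$, by the Kolmogorov--Szeg\H{o} formula.

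\textbf{The predictor has to be modified.}
Let $\y=a\bs_1+\bv_1$ and $\bu=\bv_2$, with $a$ large. The model $(\rho,0,[1,0]^T,I)$ with initial state $a\bs_1(0)$ has residuals tending to $(\bv_1,\bv_2)$. With high probability it is validated and has empirical loss close to $1$. Yet $\cL(V_\theta)=1+a^2$. So Theorem \ref{thm:cert} is false for $V_\theta$.

The free initial state is not the cause. Let instead $\bu=a^2\bs_2+\bv_2$, and take the static predictor $\hat\y=\bu\,\bs_1(0)/(a\bs_2(0))$. As $\rho\to1$ and then $a\to\infty$, its errors on the data tend to $\bv_1$, while its generalization loss exceeds $a^2$. This is a form of spurious regression \cite{GN}.

\textbf{The factor $1/\delta$ is necessary.}
Let $n\ge2$. Suppose an algorithm returns $V=[\phi,\chi]$ with $\cL(V)\le(1+\varepsilon)\cL_*$ with probability $1-\delta$ for all $\theta_g\in\Theta_0$, where $\varepsilon\le1/8$. On the data $(\bv_1,\bv_2)$ we have $\|\phi-1\|_2^2\le1/8$ with probability at least $1/2$, and then $|\phi|\ge1/2$ on half of the circle. So some $z_0$ on the circle satisfies $|\phi(z_0)|\ge1/2$ with probability at least $1/4$.

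Now add to $\y$ an independent Gaussian process with covariances $8\varepsilon\rho^{|t|}\operatorname{Re}z_0^t$, and let $\Sigma$ be its $N\times N$ covariance matrix. The density of the data is multiplied by at least $\det(I+\Sigma)^{-1/2}$. In the limit $\Sigma$ has rank at most two and trace $8\varepsilon N$, so this factor is at least $(1+4\varepsilon N)^{-1}$. A fixed $V$ with $|\phi(z_0)|\ge1/2$ has limiting loss at least $1+2\varepsilon$. Fatou's lemma gives $\delta\ge1/(4+16\varepsilon N)$. Hence $\varepsilon\ge1/(32\delta N)$ when $\delta\le1/8$.

\section{Conclusion}\label{sec:concl}
Up to logarithms, the amount of data needed to learn a steady-state predictor is determined by the order, the number of channels, the accuracy and the margin. The margin matters only when it lies between $\varepsilon/n$ and $\varepsilon$. Gains and identifiability constants play no role.

Several questions remain. We have not optimized the constants or the logarithmic factors, and we do not know a polynomial-time algorithm attaining these rates. The proofs also use that the noise is Gaussian and that the generator belongs to the model class.

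\begin{thebibliography}{99}\small
\bibitem{Ljung} L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{Source} D.~Eringis, J.~Leth, Z.-H.~Tan, R.~Wisniewski, M.~Petreczky, ``PAC-Bayesian bounds for learning LTI-ss systems with input from empirical loss,'' arXiv:2303.16816, 2023.
\bibitem{Renyi} D.~Eringis, J.~Leth, Z.-H.~Tan, R.~Wisniewski, M.~Petreczky, ``PAC-Bayesian error bound, via R\'enyi divergence, for a class of linear time-invariant state-space models,'' \emph{ICML}, 2024.
\bibitem{Petreczky} M.~Petreczky, M.~Al Ahdab, J.~Leth, ``PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise,'' arXiv:2609.08740, 2026.
\bibitem{Stamouli} C.~Stamouli, I.~Ziemann, G.~J.~Pappas, ``Rate-optimal non-asymptotics for the quadratic prediction error method,'' arXiv:2404.07937, 2024.
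\bibitem{TMP} A.~Tsiamis, N.~Matni, G.~J.~Pappas, ``Sample complexity of Kalman filtering for unknown systems,'' arXiv:1912.12309.
\bibitem{Hard} A.~Tsiamis, G.~J.~Pappas, ``Linear systems can be hard to learn,'' \emph{IEEE CDC}, 2021.
\bibitem{Ghai} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, Y.~Zhang, ``No-regret prediction in marginally stable systems,'' arXiv:2002.02064, 2020.
\bibitem{Online} A.~Tsiamis, G.~J.~Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' arXiv:2002.05141, 2020.
\bibitem{LjungGuo} L.~Ljung, L.~Guo, ``The role of model validation for assessing the size of the unmodeled dynamics,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
\bibitem{Nehorai} A.~Nehorai, ``A minimal parameter adaptive notch filter with constrained poles and zeros,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol.~33, 1985.
\bibitem{Totik} V.~Totik, P.~Varj\'u, ``Polynomials with prescribed zeros and small norm,'' \emph{Acta Sci. Math. (Szeged)}, vol.~73, 2007.
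\bibitem{Meckes} M.~Meckes, ``On the spectral norm of a random Toeplitz matrix,'' \emph{Electron. Commun. Probab.}, vol.~12, 2007.
\bibitem{BE} P.~Borwein, T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Wegner} F.~Wegner, ``Bounds on the density of states in disordered systems,'' \emph{Z. Phys. B}, vol.~44, 1981.
\bibitem{HJNO} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski, D.~Ostrovsky, ``Adaptive recovery of signals by convex optimization,'' \emph{COLT}, 2015.
\bibitem{AK} B.~Awerbuch, R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.
\bibitem{LRS} T.~Liang, A.~Rakhlin, K.~Sridharan, ``Learning with square loss: localization through offset Rademacher complexity,'' \emph{COLT}, 2015.
\bibitem{Mourtada} J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Ann. Statist.}, vol.~50, 2022.
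\bibitem{GN} C.~W.~J.~Granger, P.~Newbold, ``Spurious regressions in econometrics,'' \emph{J. Econometrics}, vol.~2, 1974.
\bibitem{RV} M.~Rudelson, R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}
We use two standard inequalities. \emph{Bernstein's inequality} \cite{BE} says that a trigonometric polynomial of degree $k$ satisfies $\|X'\|_\infty\le k\|X\|_\infty$. For an algebraic polynomial the same bound holds on the closed disc. The \emph{Hanson--Wright inequality} \cite{RV} says that for a standard Gaussian vector $\xi$ and a fixed matrix $H$,
\[
|\xi^TH\xi-\tr H|\lesssim\|H\|_F\sqrt\tau+\|H\|\tau\quad\text{with probability at least }1-2e^{-\tau}.
\]
By \eqref{eq:par} and \eqref{eq:burn}, in the upper bounds $N$ is large, $L\ge1$, $8mT\le N$ and $1/N\le\lambda\le1/2$. We write $\Phi_\theta=W_\theta G_g$ and $\varrho=1+\lambda/2$.

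\subsection{Three general lemmas}

\begin{lemma}\label{lem:white}
With probability at least $1-\delta/5$, the sequence $\e$ satisfies \eqref{eq:test} and $\sum_{t=0}^{N-1}\e(t)\e(t)^T\preceq2NI$.
\end{lemma}
\begin{proof}
For a set $I$ of times let $E_I(z)=\sum_{t\in I}\e(t)z^t$, and put
\[
S(z)=\sum_{t,t'\in\cT,\ |t-t'|<T}\e(t)\e(t')^Tz^{t-t'} .
\]
For a row $X$ of degree less than $T$ we have $\|XE_\cT\|_2^2=\int XSX^*$. The sequence $X\e$, set to zero outside $\cT$, differs from the coefficient sequence of $XE_\cT$ by restrictions of the coefficient sequences of $XE_{I_1}$ and $XE_{I_2}$, where $I_1=[T,2T)$ and $I_2=[N-T,N)$. The difference has norm at most $\|X\|_2(\|E_{I_1}\|_\infty+\|E_{I_2}\|_\infty)$.

Fix $z$ on the circle and a unit vector $v\in\mathbb C^m$. Then $v^*S(z)v$ is a Gaussian quadratic form with mean $N-2T$. Its matrix has operator norm at most $2T$ and squared Frobenius norm at most $2TN$. Its deviation is therefore $\lesssim\sqrt{NT\tau}+T\tau$, and also $|v^*E_{I_j}(z)|^2\lesssim T\tau$, except with probability $ce^{-\tau}$.

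Take a union bound over a $1/4$-net of vectors $v$ and $8T$ equally spaced points $z$, with $\tau=c(m+L)\lesssim mL$. Bernstein's inequality extends the bounds to all $z$. We get $\|S-(N-2T)I\|_\infty\lesssim\sqrt{c_1}N$ and $\|E_{I_j}\|_\infty^2\lesssim c_1N$. For small $c_1$ this gives \eqref{eq:test}. The second claim follows from Hanson--Wright and the same net.
\end{proof}

\begin{lemma}[Remez inequality]\label{lem:remez}
There is an absolute $c_5>0$ with the following property. Let $\lambda\in(0,1/2]$, $|\alpha_j|<1$, and $\Psi=P/\prod_{j=1}^k(1-\alpha_jz)$, where $P$ is a matrix polynomial of degree at most $k$. If $\|\Psi\|\le1$ on the circle outside a set $S$ of measure at most $c_5\lambda$, then
\[
\|\Psi\|\prod_j|b_{\alpha_j}|^{21}\le1\quad\text{on the whole circle.}
\]
\end{lemma}
\begin{proof}
By pairing with unit vectors we may take $\Psi$ scalar. Put $b=\prod_jb_{\alpha_j}$, $\beta_j=\alpha_j/(1+\lambda)$, and
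\[
U=\ln^+|b\Psi|,\qquad B(z)=\prod_j\frac{z-\bar\beta_j}{1-\beta_jz},\qquad \Pi(z)=\sum_j\frac{1-|\beta_j|^2}{|1-\beta_jz|^2}.
\]
The function $U$ is subharmonic in $|\zeta|<1+\lambda$. On the circle $|b|\le1$, so $U$ vanishes there outside $S$. The function $b\Psi/B$ is holomorphic in $|\zeta|\ge1$, including infinity. Poisson's inequality on each side of the circle gives
\begin{equation}\label{eq:poisson}
U(\zeta)\le\ln^+|B(\zeta)|+\int_S\frac{|1-|\zeta|^2|}{|\zeta-t|^2}\,U(t)\,dt,\qquad|\zeta|\ne1 .
\end{equation}

Fix $z$ on the circle and let $|\zeta-z|\le\lambda/3$. Since $|1-\beta_jz|\ge2\lambda/3$, we have $|1-\beta_j\zeta|\ge|1-\beta_jz|/2$. The identity $|\zeta-\bar\beta|^2-|1-\beta\zeta|^2=(|\zeta|^2-1)(1-|\beta|^2)$ then gives $\ln^+|B(\zeta)|\le2\lambda\Pi(z)$. The kernel in \eqref{eq:poisson} is at most $\min\{\lambda|\zeta-t|^{-2},3|\zeta-t|^{-1}\}$. Averaging \eqref{eq:poisson} over this disc of values $\zeta$, we obtain
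\[
U(z)\le2\lambda\Pi(z)+c\int_S\frac{\lambda}{(\lambda+|z-t|)^2}\,U(t)\,dt .
\]
For $t$ on the circle, $|1-\beta_jz|\le|1-\beta_jt|(1+3|z-t|/(2\lambda))$. Hence $\Pi(t)\le\frac94\lambda^{-2}(\lambda+|z-t|)^2\Pi(z)$. So the maximum $\kappa$ of $U/\Pi$ on the circle satisfies $\kappa\le2\lambda+c\,c_5\kappa$. For small $c_5$ this gives $U\le4\lambda\Pi$.

Finally, for $|z|=1$,
\[
-2\ln|b_{\alpha_j}(z)|\ge1-|b_{\alpha_j}(z)|^2\ge\frac{\lambda(1+\lambda-|\alpha_j|)}{|1+\lambda-\alpha_jz|^2}\ge\frac{2\lambda}5\,\frac{1-|\beta_j|^2}{|1-\beta_jz|^2}.
\]
Thus $U\le-20\ln|b|$, which is the claim.
\end{proof}

\begin{lemma}[One trajectory controls a variance]\label{lem:wegner}
Let $\bs$ be a real, scalar, centred, stationary Gaussian process with a spectral density. Let $D\ge1$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, every real polynomial $h$ with $\deg h\le D$ and $\|h\|_\infty\le2$ satisfies
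\[
\int|h|^8d\mu\lesssim\Big(\frac{D^3}{\delta'}\Big)^8\sum_{|t|\le2D}|(h\bs)(t)|^2 ,
\]
where $\mu$ is the spectral measure of $\bs$.
\end{lemma}
\begin{proof}
Assume $\mu\ne0$. An even real trigonometric polynomial is a polynomial of the same degree in $\operatorname{Re}z$. Take the Gauss quadrature of $\mu$ in this variable, with $2D+1$ nodes $x_j$ and weights $a_j^2$, $a_j>0$. It is exact in degree $4D$. Its Lagrange polynomials $l_j$ are orthogonal in $L^2(\mu)$ with norms $a_j$. So the variables $\xi_j=(l_j\bs)(0)/a_j$ are i.i.d.\ standard Gaussian.

On the space $\mathcal C$ of even real trigonometric polynomials of degree at most $D$, define the forms
\[
H(p,q)=(pq\,\bs)(0)=\sum_ja_j\xi_jp(x_j)q(x_j),\qquad F(p,q)=\sum_ja_jp(x_j)q(x_j).
\]
The form $F$ is deterministic and positive definite. Write $[p]=F(p,p)^{1/2}$. Exactness of the quadrature gives
\begin{equation}\label{eq:quad}
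\int p^4d\mu=\sum_ja_j^2p(x_j)^4\le[p]^4 .
\end{equation}

Diagonalize $F$ with respect to $\|\cdot\|_2$, and let $\mathcal C_k$ be spanned by the top $k$ eigenvectors. Let $H_k$ be the matrix of $H$ in an $F$-orthonormal basis of $\mathcal C_k$. If $\bar\xi$ is the average of the $\xi_j$, then the symmetric matrix $H_k-\bar\xi I$ depends only on the differences $\xi_j-\bar\xi$. It is therefore independent of $\bar\xi$, whose density is at most $\sqrt D$. So $H_k$ has an eigenvalue in $[-1/\kappa,1/\kappa]$ with probability at most $2k\sqrt D/\kappa$. Take $\kappa=9D^3/\delta'$. With probability at least $1-\delta'$ we have $\|H_k^{-1}\|\le\kappa$ for all $k\le D+1$, and $\max_j|\xi_j|\le\kappa$. The last bound gives $|H(p,q)|\le\kappa[p][q]$.

On this event, let $p=h(z)h(1/z)\in\mathcal C$, so that $\|p\|_2\le4$. Take any $u>0$ with $u^2\ge4\sum_{|t|\le2D}|(h\bs)(t)|^2$. The number $H(p,q)$ is the value at time $0$ of the filter $q(z)h(1/z)$ applied to $h\bs$. Hence $|H(p,q)|\le u\|q\|_2$.

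Let $k$ be the number of eigenvalues of $F$ above $u$. Split $p=p_1+p_2$ orthogonally, with $p_1\in\mathcal C_k$. Then $[p_2]\le4\sqrt u$. For $q\in\mathcal C_k$ we have $\|q\|_2\le[q]/\sqrt u$, so
\[
|H(p_1,q)|\le u\|q\|_2+\kappa[p_2][q]\le(1+4\kappa)\sqrt u\,[q].
\]
Thus $[p_1]\le\kappa(1+4\kappa)\sqrt u$, and $[p]^4\lesssim\kappa^8u^2$. Now use \eqref{eq:quad}.
\end{proof}

\subsection{Validated models}
We need a polynomial version of the notch. Let $\ell=\lceil20L/\lambda\rceil$, $D=42(n+1)\ell$, and
\[
h_\theta(z)=\prod_\alpha\Big[b_\alpha(z)\Big(1-\Big(\frac{\alpha z}{1+\lambda}\Big)^\ell\Big)\Big]^{21},
\]
with $\alpha$ as in the definition of $b_\theta$. Each bracket is $1-\alpha z$ times a polynomial of degree less than $\ell$. For $|z|\le\varrho$ we have $|b_\alpha(z)|\le1$ and $|\alpha z/(1+\lambda)|^\ell\le(1-\lambda/3)^\ell\le N^{-6}$. Therefore
\begin{equation}\label{eq:h}
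|h_\theta-b_\theta|\le N^{-4}|b_\theta|,\quad|b_\theta|\le1\quad(|z|\le\varrho),\qquad h_\theta(0)=b_\theta(0)=(1+\lambda)^{-42(n+1)}.
\end{equation}
Since $D$ is of order $T/(c_3L)$, the choice of $c_3$ ensures
\begin{equation}\label{eq:deg}
100RD\le T\lesssim LD .
\end{equation}

Let $a_\theta=\det(I-zA)$ and $d_\theta=\det(I-z(A-KC))$. Then $a_\theta G_\theta$ and $d_\theta W_\theta$ are polynomials of degree at most $n$. By \eqref{eq:res} and the Cayley--Hamilton theorem, for every initial state,
\begin{equation}\label{eq:CH}
a_\theta\w=(a_\theta G_\theta)\nu,\qquad d_\theta\nu=(d_\theta W_\theta)\w\qquad\text{at times }n\le t<N .
\end{equation}
Consequently $h_\theta G_\theta$ and $h_\theta W_\theta$ are polynomials of degree at most $D$, and \eqref{eq:CH} holds with $h_\theta$ in place of $a_\theta$ or $d_\theta$ at times $t\ge D$.

Let $\cK$ be the set of models $\theta$ for which $\|\Phi_\theta\|\le3$ and $\|\Phi_\theta^{-1}\|\le3$ on the circle outside a set of measure $8n/T$. This set is deterministic and contains $\theta_g$. For $\theta,\theta'\in\cK$ we have $\|W_\theta G_{\theta'}\|=\|\Phi_\theta\Phi_{\theta'}^{-1}\|\le9$ outside a set of measure $16n/T\le c_5\lambda$. Lemma \ref{lem:remez}, with denominator $d_\theta a_{\theta'}$, and \eqref{eq:h} give
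\begin{equation}\label{eq:transfer}
\|b_\theta b_{\theta'}W_\theta G_{\theta'}\|_\infty\le9,\qquad\|h_\theta h_{\theta'}W_\theta G_{\theta'}\|_\infty\le10\qquad(\theta,\theta'\in\cK).
\end{equation}

\begin{lemma}\label{lem:compat}
If the true pair and $(\theta,x)$ are both validated, then $\theta\in\cK$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the space of polynomials $d_\theta a_gq$ with $\deg q<T-2n$. Put $k(z)=\max\{|p(z)|^2:p\in\mathcal P,\ \|p\|_2=1\}$. Then $k\le T$ and $\int k=\dim\mathcal P=T-2n$. So $k\ge T/2$ outside a set of measure $4n/T$.

Take $p\in\mathcal P$ with $\|p\|_2=1$ and a unit row $v$. By \eqref{eq:CH}, $(pv)\nu=(pv\Phi_\theta)\e$ on $\cT$, and both filters are polynomials of degree less than $T$. The two tests give $\|pv\Phi_\theta\|_2^2\le4$, so $|p(z)v\Phi_\theta(z)|^2\le4T$. Hence $\|\Phi_\theta(z)\|^2\le8$ wherever $k(z)\ge T/2$. Exchanging the two pairs gives the bound for $\Phi_\theta^{-1}$.
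\end{proof}

The next two lemmas remove the unknown factor $b_g$ from \eqref{eq:transfer}. Define the deterministic set
\[
\cK_1=\{\theta\in\cK:\ \|h_\theta^5\Phi_\theta\|_2^2\le e^{55L}\}.
\]

\begin{lemma}[Coarse bound]\label{lem:coarse}
With probability at least $1-\delta/5$, every validated pair with $\theta\in\cK$ has $\theta\in\cK_1$.
\end{lemma}
\begin{proof}
The polynomials $h_\theta W_\theta$, $\theta\in\cK$, span a real space of dimension $k\le m^2(D+1)\le N^2$. By \eqref{eq:transfer} they are bounded in the norm $X\mapsto\|Xh_gG_g\|_\infty$. Choose $k$ of them, $h_iW_i$, whose determinant in a fixed basis has modulus at least half of the supremum. By Cramer's rule,
\begin{equation}\label{eq:span}
h_\theta W_\theta=\sum_{i=1}^kt_i(\theta)\,h_iW_i,\qquad|t_i(\theta)|\le2\qquad(\theta\in\cK).
\end{equation}
This choice is deterministic. Apply Lemma \ref{lem:wegner}, centred at time $3T$ and with $\delta'=\delta/(5N^3)$, to each of the at most $N^3$ scalar components of the processes $(h_iW_i)\w$.

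Let $(\theta,x)$ be validated with $\theta\in\cK$. On $\cT$ we have $h_\theta(h_iW_i)\w=(h_ih_\theta W_iG_\theta)\nu$. By \eqref{eq:transfer} and \eqref{eq:test}, each component of this sequence has sum of squares at most $200N$ over $\cT$. Lemma \ref{lem:wegner} with $h=h_\theta$ gives
\[
\|h_\theta^4\,h_iW_iG_g\|_2^2\lesssim mN(N^6/\delta)^8 .
\]
By \eqref{eq:span}, $\|h_\theta^5\Phi_\theta\|_2^2\lesssim N^{54}\delta^{-8}$. As $N$ is large, $\theta\in\cK_1$.
\end{proof}

\begin{lemma}[Fine bound]\label{lem:fine}
With probability at least $1-\delta/5$, every validated pair with $\theta\in\cK_1$ and every unit row $v$ satisfy
\[
\|b_\theta^Rv\Phi_\theta\|_2^2\le\|b_\theta b_gv\Phi_\theta\|_2^2+c\,n\lambda L/\delta .
\]
\end{lemma}
\begin{proof}
Divide the circle into $8T$ equal arcs $J$ with centres $z_J$. Each has half-length at most $0.4/T$. Call $J$ \emph{open} for $\theta$ if $|h_\theta(z_J)|\ge1/2$, and \emph{blocked} otherwise. By Bernstein's inequality, \eqref{eq:h} and \eqref{eq:deg}, both $|h_\theta|$ and $|b_\theta|$ are at least $0.49$ on open arcs and at most $0.51$ on blocked arcs. Also
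\begin{equation}\label{eq:mass}
\int(1-|b_g|^2)\le1-b_g(0)^2\lesssim n\lambda ,
\end{equation}
so at most $cn\lambda T$ arcs are blocked for $\theta_g$.

\emph{Step 1: two easy kinds of arcs.}
The arcs blocked for $\theta$ contribute at most $2(0.51)^{2R-10}e^{55L}\le1/N$ to the left-hand side, by the choice of $c_2$. On arcs open for both $\theta$ and $\theta_g$, \eqref{eq:transfer} gives $|v\Phi_\theta|\le38$. Since $|b_\theta|^{2R}\le|b_\theta b_g|^2+1-|b_g|^2$, these arcs contribute at most $\|b_\theta b_gv\Phi_\theta\|_2^2+cn\lambda$, by \eqref{eq:mass}. It remains to treat the arcs that are open for $\theta$ and blocked for $\theta_g$.

\emph{Step 2: a fixed reference for each arc.}
Let $\mathcal J$ be the set of arcs that are blocked for $\theta_g$ and open for some model in $\cK_1$. For each $J\in\mathcal J$ fix one such model, and mark its quantities with the subscript $J$. Put
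\[
Y_J=h_J^5\Phi_J,\qquad\sigma_J^2=\max_{|v'|=1}\int_J|v'Y_J|^2 ,
\]
where $v'$ runs over complex rows, and let $v_J$ be a maximizer. Define
\[
\bs_J=v_J(h_J^5W_J)\w=v_JY_J\e,\qquad\varphi_J(z)=\frac1{12D}\sum_{i=0}^{12D-1}\Big(\frac z{z_J}\Big)^i,\qquad\mathbf Z_J=\varphi_J^R\bs_J .
\]
All these filters are deterministic. On the circle,
\begin{equation}\label{eq:dirichlet}
|\varphi_J(z)|\le\min\Big\{1,\frac1{6D|z-z_J|}\Big\},\qquad\|\varphi_J\|_2^2=\frac1{12D}.
\end{equation}

\emph{Step 3: $\mathbf Z_J$ is rarely small.}
Bernstein's inequality gives $|\varphi_J^R|\ge1/2$ on $J$. It also gives $|z_J\pm1|\ge0.49/D$, because $h_J(\pm1)=0$. Hence $|z_J-\bar z_J|=|z_J-1||z_J+1|\ge0.69/D$. By \eqref{eq:dirichlet}, $|\varphi_J|\le1/4$ on the conjugate arc $\bar J$.

Let $X=\varphi_J^Rv_JY_J$, so that $\mathbf Z_J=X\e$. Its $L^2$ norm on $J$ is at least $\sigma_J/2$. Since $Y_J$ has real coefficients, $\int_{\bar J}|v_JY_J|^2=\int_J|\bar v_JY_J|^2\le\sigma_J^2$. So the $L^2$ norm of $X$ on $\bar J$ is at most $\sigma_J/4$. For $|\zeta|=1$, the process $\operatorname{Re}(\zeta\mathbf Z_J)$ has transfer function $\frac12(\zeta X(z)+\overline{\zeta X(\bar z)})$. Integrating over $J$ shows that its variance is at least $\sigma_J^2/64$.

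Thus $\mathbf Z_J(t)$ has a density in the plane bounded by $32/(\pi\sigma_J^2)$. If $\langle\mathbf Z_J\rangle^2\le u$, then $|\mathbf Z_J(t)|^2\le2u$ for at least half of the times in $\cT$. Markov's inequality gives $\bP(\langle\mathbf Z_J\rangle^2\le u)\le128u/\sigma_J^2$. With $u=400/D$ we obtain
\[
\bE\sum_{J\in\mathcal J}\sigma_J^2\,1\{\langle\mathbf Z_J\rangle^2\le u\}\le128u\,\#\mathcal J\lesssim n\lambda T/D\lesssim n\lambda L .
\]
Also $\bE|\bs_J(t)|^2\le e^{55L}$. So with probability at least $1-\delta/5$,
\begin{equation}\label{eq:fineevent}
\sum_{J\in\mathcal J}\sigma_J^2\,1\{\langle\mathbf Z_J\rangle^2\le u\}\lesssim\frac{n\lambda L}\delta,\qquad\sum_{J\in\mathcal J}\sum_{t=0}^{N-1}|\bs_J(t)|^2\le\frac{10N^2e^{55L}}\delta .
\end{equation}
From now on we work on this event.

\emph{Step 4: validation forces $\mathbf Z_J$ to be small.}
Let $(\theta,x)$ be validated with $\theta\in\cK_1$. Let $J$ be open for $\theta$ and blocked for $\theta_g$, so that $J\in\mathcal J$. Put
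\[
\chi=\varphi_J\Big(1-\frac{h_\theta}{h_\theta(z_J)}\Big),\qquad\psi=\frac{\varphi_J}{h_\theta(z_J)}\sum_{i=0}^{R-1}\varphi_J^{R-1-i}\chi^i .
\]
Then $\varphi_J^R=\psi h_\theta+\chi^R$. Since $|h_\theta(z)-h_\theta(z_J)|\le1.01D|z-z_J|$, \eqref{eq:dirichlet} gives $\|\chi\|_\infty\le1/2$, and so $|\psi|\le4|\varphi_J|$. Both $\psi$ and $\chi^R$ have degree at most $13RD$. On $\cT$,
\[
\mathbf Z_J=\big(\psi h_J^4v_J\cdot h_Jh_\theta W_JG_\theta\big)\nu+\chi^R\bs_J .
\]
The first filter has degree less than $T$, and its modulus is at most $41|\varphi_J|$ by \eqref{eq:transfer}. By \eqref{eq:test}, the first term has root mean square at most $17/\sqrt D$. By \eqref{eq:fineevent} and the choice of $c_2$,
\[
\langle\chi^R\bs_J\rangle^2\le4^{-R}\cdot10N^2e^{55L}/\delta\le1/D .
\]
Hence $\langle\mathbf Z_J\rangle^2\le u$.

\emph{Step 5: back to $\theta$.}
On such an arc, $v\Phi_\theta=PY_J/(h_\theta h_J^6)$ with $P=vh_\theta h_JW_\theta G_J$. The row $P$ is a polynomial of degree at most $2D$, and $\|P\|_\infty\le10$. Expand it in the angle around $z_J$. The $k$-th Taylor coefficient is a constant row of norm at most $10(2D)^k/k!$. Therefore
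\[
\Big(\int_J|PY_J|^2\Big)^{1/2}\le10e^{0.8D/T}\sigma_J,\qquad\text{and so}\qquad\int_J|v\Phi_\theta|^2\lesssim\sigma_J^2 .
\]
By Step 4 and \eqref{eq:fineevent}, the sum over these arcs is $\lesssim n\lambda L/\delta$.
\end{proof}

\subsection{The empirical loss and the upper bounds}\label{app:emp}
Applying \eqref{eq:test} to the rows of $\Gamma_\theta$ shows that every validated pair satisfies the first inequality below. The second holds on the event of Lemma \ref{lem:white}.
\begin{equation}\label{eq:gamma}
\|\Gamma_\theta\|_F^2\le\tfrac83\hL(\theta,x),\qquad\hL(\theta_g,\x(0))\le\tfrac83\cL_* .
\end{equation}

\begin{lemma}\label{lem:emp}
Let $\cK'$ be a deterministic set of models and $p_0\in(0,1]$. Suppose each $\theta\in\cK'$ has a real scalar polynomial $p_\theta$ such that:
\begin{enumerate}
\item[(i)] $p_\theta$ and $X_\theta=p_\theta\Phi_\theta$ are polynomials of degree less than $T$, and $p_\theta\nu=X_\theta\e$ at times $t\ge T$ for every initial state;
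\item[(ii)] $p_\theta(0)=p_0$, and $|p_\theta(z)|\le1+N^{-3}$ for $|z|\le\varrho$;
\item[(iii)] $X_\theta$ is within $N^{-3}$, in $\|\cdot\|_\infty$, of a function $P/\prod_{j=1}^k(1-\beta_jz)$ of sup norm at most $9$, where $\deg P\le k=84(n+1)$ and $|\beta_j|\le1/(1+\lambda)$.
\end{enumerate}
Then on the event of Lemma \ref{lem:white}, except with probability $\delta/5$, every validated pair with $\theta\in\cK'$ satisfies
\begin{align}
\|\Gamma_\theta X_\theta\|_2^2&\le\big(1+c\sqrt{nmL/N}\big)\hL(\theta,x),\label{eq:slow}\\
\|\Gamma_\theta X_\theta\|_2^2&\le\big(1+c(1-p_0)+c\,nmL/N\big)\cL_*\qquad\text{if \eqref{eq:erm} holds.}\label{eq:fast}
\end{align}
\end{lemma}
\begin{proof}
For a polynomial $X$ of degree less than $T$, let $\mathcal Q(X)=\sum_{t=T}^{N-1}\omega_t|(X\e)(t)|^2$. Note that $\omega_t\le\varrho^{-T}\le1/N$ for $t<T$.

\emph{Filtering does not increase the weighted loss.}
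Extend $r$ by zero to $t<0$. By causality, (ii), and Parseval's identity on $|z|=\sqrt\varrho$,
\[
\sum_{t\le j}\varrho^t|(p_\theta r)(t)|^2\le(1+N^{-3})^2\sum_{t\le j}\varrho^t|r(t)|^2\qquad(j<N).
\]
Since $\omega_t\varrho^{-t}$ is nonincreasing, $\omega$ is a nonnegative combination of the sequences $\varrho^t1\{t\le j\}$. With (i), this gives
\begin{equation}\label{eq:contract}
\mathcal Q(\Gamma_\theta X_\theta)\le(1+N^{-3})^2\,\Omega\,\hL(\theta,x).
\end{equation}

\emph{Nets.}
Let $\mathcal X$ be the set of rows $vX_\theta$ with $\theta\in\cK'$ and $v$ real, $|v|\le3$. They have sup norm at most $30$. By (iii), each is within $3N^{-3}$ of a combination of the orthonormal functions
\[
\frac{\sqrt{1-|\beta_j|^2}}{1-\beta_jz}\prod_{i<j}\frac{z-\bar\beta_i}{1-\beta_iz},\qquad j=0,\dots,k,\quad\beta_0=0,
\]
with coefficient rows of norm at most $27$. This combination has $O(nm)$ bounded parameters. As $\lambda\ge1/N$, it is $N^c$-Lipschitz in them, in the sup norm. So every subset of $\mathcal X$ contains an $N^{-2}$-net of size at most $e^{cnmL}$.

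Moving a row by $N^{-2}$ in sup norm changes $\mathcal Q$ and $N\|\cdot\|_2^2$ by $O(1)$, because $\sum_t|\e(t)|^2\le2Nm$. We will prove inequalities for fixed rows with failure probability $2e^{-\tau}$, where $\tau=c'nmL$ and $c'$ is large. They then hold for all rows, with an additional error $O(1)$ and total failure probability at most $\delta/5$.

\emph{Proof of \eqref{eq:slow}.}
For fixed $X\in\mathcal X$, $\mathcal Q(X)$ is a Gaussian quadratic form of rank at most $N$ and operator norm at most $900$. Its mean is at least $(\Omega-1)\|X\|_2^2$. Since $\tau\le N$, Hanson--Wright and the net give
\[
(\Omega-1)\|X\|_2^2\le\mathcal Q(X)+c\sqrt{N\tau}\qquad(X\in\mathcal X).
\]
Apply this with $v$ equal to each normalized row of $\Gamma_\theta$, multiply by the squared norm of that row, and sum. Then \eqref{eq:contract} and \eqref{eq:gamma} give \eqref{eq:slow}.

\emph{Proof of \eqref{eq:fast}.}
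Divide $\Gamma_\theta$ and $\Gamma_g$ by $\sqrt{\cL_*}$, so that $\cL_*=1$. Let $\Gamma_{g,i}$ be row $i$ of $\Gamma_g$ and $\sigma_i=|\Gamma_{g,i}|$, so $\sum_i\sigma_i^2=1$. Let $\mathcal X_i$ consist of those $X\in\mathcal X$ for which the first $n_y$ entries of $\Delta(0)$ vanish, where $\Delta=X-p_0\Gamma_{g,i}$. By \eqref{eq:erm} and \eqref{eq:gamma}, $\|\Gamma_\theta\|_F\le3$. Also $(\Gamma_\theta X_\theta)(0)=p_0(V_\theta G_g)(0)$. Hence row $i$ of $\Gamma_\theta X_\theta$ lies in $\mathcal X_i$.

Fix $X\in\mathcal X_i$. The number $(\Delta\e)(t)$ depends only on the strict past of $\e$ and on the last $n_u$ entries of $\e(t)$. The variable $\Gamma_{g,i}\e(t)\sim\mathcal N(0,\sigma_i^2)$ is independent of these. Put
\[
\Xi=-2p_0\sum_{t=T}^{N-1}\omega_t\,\Gamma_{g,i}\e(t)\,(\Delta\e)(t)-\tfrac12\mathcal Q(\Delta).
\]
Successive conditioning, with $p_0,\omega_t\le1$, gives $\bE\exp(\Xi/(4\sigma_i^2))\le1$. So $\Xi\le4\sigma_i^2\tau$ except with probability $e^{-\tau}$. By \eqref{eq:test} for $\e$, $\mathcal Q(\Delta)\ge\frac38N\|\Delta\|_2^2$. Expanding the square and using a net of $\mathcal X_i$, we get
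\[
\mathcal Q(X)\ge p_0^2\mathcal Q(\Gamma_{g,i})+\tfrac3{16}N\|\Delta\|_2^2-4\sigma_i^2\tau-c\qquad(X\in\mathcal X_i).
\]
Sum this over the rows of $\Gamma_\theta X_\theta$. We have $\mathcal Q(\Gamma_g)\le2N$, and \eqref{eq:contract} and \eqref{eq:erm} give $\mathcal Q(\Gamma_\theta X_\theta)\le\mathcal Q(\Gamma_g)+c$. Therefore
\[
\|\Gamma_\theta X_\theta-p_0\Gamma_g\|_2^2\lesssim1-p_0+nmL/N .
\]
The filter on the left is orthogonal to the constant $\Gamma_g$. This proves \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cert} and \ref{thm:oracle}]
Apply Lemma \ref{lem:emp} with $\cK'=\cK$ and $p_\theta=h_\theta h_g$. Condition (i) follows from \eqref{eq:CH}, and (ii) from \eqref{eq:h}, with $1-p_0\lesssim n\lambda$. Condition (iii) holds with the function $b_\theta b_g\Phi_\theta$, by \eqref{eq:h} and \eqref{eq:transfer}.

With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:white}, \ref{lem:coarse}, \ref{lem:fine} and \ref{lem:emp} all hold. Then the true pair is validated, and every validated pair has $\theta\in\cK_1$ by Lemmas \ref{lem:compat} and \ref{lem:coarse}. Apply Lemma \ref{lem:fine} to the normalized rows of $\Gamma_\theta$:
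\[
\cL(\tilde V_\theta)=b_\theta(0)^{-2R}\|b_\theta^R\Gamma_\theta\Phi_\theta\|_2^2\le e^{cn\lambda L}\Big((1+N^{-3})\|\Gamma_\theta X_\theta\|_2^2+\frac{cn\lambda L}\delta\|\Gamma_\theta\|_F^2\Big).
\]
Here $n\lambda L\lesssim n^2mL^4/N$. Theorem \ref{thm:cert} follows from \eqref{eq:gamma} and \eqref{eq:slow}. Theorem \ref{thm:oracle} follows from \eqref{eq:gamma} and \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
For $\theta\in\Theta_\lambda$ let $p_\theta=\prod_\alpha(1-(\alpha z)^\ell)$, where $\alpha$ runs over the eigenvalues of $A-KC$ and of $A_g$. Then $p_\theta(0)=1$. For $|z|\le\varrho$ we have $|\alpha z|\le1-\lambda/2$, so $|p_\theta-1|\le N^{-8}$. By \eqref{eq:CH}, condition (i) of Lemma \ref{lem:emp} holds, with degrees at most $D$.

Suppose that $(\theta,x)$ and the true pair are validated. Given $z_0$ on the circle, let $q=(T-D)^{-1/2}\sum_{i=0}^{T-D-1}(z/z_0)^i$. For a unit row $v$ the two tests give
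\[
(T-D)|vX_\theta(z_0)|^2\le T\|qvX_\theta\|_2^2\le4T\|qp_\theta\|_2^2 .
\]
Hence $\|\Phi_\theta\|_\infty\le3$. Apply Lemma \ref{lem:emp} to $\cK'=\{\theta\in\Theta_\lambda:\|\Phi_\theta\|_\infty\le3\}$, with $p_0=1$. Condition (iii) holds with the function $\Phi_\theta$, the unused $\beta_j$ being zero. Finally, $\cL(V_\theta)=\|\Gamma_\theta\Phi_\theta\|_2^2\le(1+N^{-3})\|\Gamma_\theta X_\theta\|_2^2$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}
Let $\mu=m-1$. Write $\e=[\e_1,\bv^T]^T$, with $\bv(t)\in\mathbb R^\mu$. Given real, stable, strictly causal scalar filters $\psi_j$, consider
\begin{equation}\label{eq:hard}
\w=\begin{bmatrix}\e_1+H_\xi\bv\\ \iota\bv\end{bmatrix},\qquad(H_\xi)_i=\sum_j\xi_{ij}\psi_j,\quad i=1,\dots,\mu .
\end{equation}
Here $\iota>0$ is a fixed number. Since $\cL_*=1+(n_y-1)\iota^2$, and nothing below depends on $\iota$, we may take $\cL_*$ as close to $1$ as we wish.

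Suppose the $\psi_j$ have a common denominator, with numerators and denominator of degree at most $n$. The single-output system $H_\xi$ then has a realization of order $n$. Its state is driven only by $\bv$ and enters only the first component of $\w$. So \eqref{eq:hard} is a model with $K_gC_g=0$, whose zeros equal its poles.

Draw $\xi\in\mathbb R^k$ from $\mathcal N(0,\eta^{-1}I)$ and reveal the whole process $\bv$ to the algorithm. Let $X$ be the $N\times k$ matrix with columns $(\psi_j\bv_i)(t)$, $0\le t<N$. The posterior of $\xi$ is Gaussian with covariance $\Sigma=(\eta I+X^TX)^{-1}$. Let $\mathcal V(z)$ be the total posterior variance of the row $H_\xi(z)$.

\begin{lemma}\label{lem:bayes}
Let $\kappa=10^{-4}$. For every algorithm, with posterior probability at least $0.98$,
\[
\ln\cL(V)\ge\int\ln(1+\kappa\mathcal V).
\]
\end{lemma}
\begin{proof}
Condition on $\bv$, the data and the randomness of the algorithm. Write the first row of $V$ as $[\phi,\chi/\iota]$, with $\phi(0)=1$. Then $\cL(V)\ge\|\phi\|_2^2+\|Z\|_2^2$, where $Z=\phi H_\xi+\chi$. This is a Gaussian vector whose covariance has trace $\sigma^2=\int|\phi|^2\mathcal V$. If $\sigma_i^2$ are the eigenvalues of this covariance, then for any mean and any $u>0$,
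\[
\bE e^{-u\|Z\|_2^2}\le\prod_i(1+2u\sigma_i^2)^{-1/2}\le(2u\sigma^2)^{-1/2}.
\]
Taking $u=1/(\kappa\sigma^2)$ gives $\bP(\|Z\|_2^2\le\kappa\sigma^2)\le e\sqrt{\kappa/2}\le0.02$. Outside this event $\cL(V)\ge\int|\phi|^2(1+\kappa\mathcal V)$. Now use Jensen's inequality and $\int\ln|\phi|\ge\ln|\phi(0)|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each part we bound $\int\ln(1+\kappa\mathcal V)$ from below with probability at least $0.95$. By Lemma \ref{lem:bayes}, the bound on the loss then holds with probability at least $0.9$ under the prior, and hence for some fixed $\xi$.

(a) Take $\psi_j=z^j$ for $1\le j\le n$, so that $k=n\mu$ and $\theta_g\in\Theta_1$. Take $\eta=N$. Since $\bE\|X\|_F^2=kN$, we have $\tr\Sigma^{-1}\le21kN$ with probability at least $0.95$. Let $f_i(z)\in\mathbb C^k$ have the entries $z^j$ in block $i$ and zeros elsewhere. Then $\mathcal V=\sum_if_i^*\Sigma f_i$. By Cauchy--Schwarz, $k^2\le\mathcal V\sum_if_i^*\Sigma^{-1}f_i$, and the last sum has integral $\tr\Sigma^{-1}$. By convexity of $x\mapsto\ln(1+\kappa k^2/x)$,
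\[
\int\ln(1+\kappa\mathcal V)\ge\ln\Big(1+\frac{\kappa k}{21N}\Big).
\]

(b) Let $c_0\le1/20$ be a small absolute constant. Put
\[
s=\lfloor n/3\rfloor,\quad k=2s\mu,\quad\gamma=\frac{c_0s\mu}N,\quad\rho=1-\gamma,\quad q=4ec_0,\quad\eta=kq^{2s},
\]
\[
F(z)=\frac\gamma{1-\rho z},\qquad B(z)=\frac{z-\rho}{1-\rho z},\qquad\psi_j=zB^jF^{s+1}\quad(0\le j<2s).
\]
The common denominator is $(1-\rho z)^{3s}$ and the numerators have degree $2s$. So $\theta_g\in\Theta_\gamma$, with $\gamma\ge c_0nm/(10N)$.

\emph{Half of the parameters are almost unobserved.}
We have $\|(1-z)F\|_\infty\le2\gamma$ and $\|F\|_2^2\le\gamma$. So the $s$-th differences of each column of $X$ have standard deviation at most $(2\gamma)^s\sqrt\gamma$. Split the $N$ times into $\mu$ consecutive blocks of length at most $2N/\mu$. On each block, replace each column by the polynomial of degree less than $s$ which interpolates its first $s$ entries. The resulting matrix $X_0$ has rank at most $s\mu=k/2$.

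In a block starting at $t_0$, the interpolation error at time $t$ is an $s$-fold iterated sum of $s$-th differences. The coefficients are nonnegative and add up to $\binom{t-t_0}s\le(2eN/(\mu s))^s$. So each entry of $X-X_0$ has variance at most $\gamma q^{2s}$, and
\[
\bE\|X-X_0\|_F^2\le kN\gamma q^{2s}=c_0k\eta/2 .
\]
With probability at least $0.95$, therefore, $\|X-X_0\|_F^2\le k\eta/2$. Take orthonormal vectors $f_1,\dots,f_{k/2}$ in the kernel of $X_0$. The average of $|Xf_i|^2$ is at most $\eta$. Since $f_i^T\Sigma f_i\ge1/(f_i^T\Sigma^{-1}f_i)$, convexity gives
\begin{equation}\label{eq:trace}
\tr\Sigma\ge\sum_{i=1}^{k/2}\frac1{\eta+|Xf_i|^2}\ge\frac k{4\eta}=\frac{q^{-2s}}4 .
\end{equation}

\emph{The uncertainty fills a band of width $\gamma$.}
On the circle, $\mathcal V(z)=|F(z)|^{2s+2}p(B(z))$, where
\[
p(\zeta)=\sum_{i,j,j'}\Sigma_{ij,ij'}\,\zeta^{j-j'}
\]
is a nonnegative trigonometric polynomial of degree at most $2s-1$ with mean $\tr\Sigma$. By the Fej\'er--Riesz theorem, $p=|P|^2$ with $\deg P\le2s-1$. Factoring $P$ and using Jensen's formula gives $\|P\|_\infty\le2^{2s-1}\exp\int\ln|P|$. Hence $\int\ln p\ge\ln\tr\Sigma-(2s-1)\ln4$.

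On the circle $|B'|$ is the Poisson kernel at $\rho$, and $|B'|\le2/\gamma$. So $\int|B'|\ln|F|=\ln F(\rho)\ge-\ln2$, while $\int|B'|\ln p(B)=\int\ln p$ by a change of variable. With \eqref{eq:trace},
\[
\int|B'|\ln(\kappa\mathcal V)\ge\ln\kappa-(3s+1)\ln4+2s\ln(1/q)\ge2s ,
\]
provided $c_0$ is small enough. As $\ln(1+\kappa\mathcal V)\ge0$, we conclude that
\[
\int\ln(1+\kappa\mathcal V)\ge\frac\gamma2\int|B'|\ln(1+\kappa\mathcal V)\ge\gamma s\ge c\,\frac{n^2m}N .\qedhere
\]
\end{proof}

\subsection{Sample complexity}\label{app:end}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound take $\delta=1/4$ and $N=\lceil c'M\ln^4(nm/\varepsilon)\rceil$. Since $M\le2n^2m/\varepsilon$, the ratio $N/(ML^4)$ exceeds any given absolute constant when $c'$ is large. In particular \eqref{eq:burn} holds. If $\gamma\le\varepsilon/n$, then $M\ge n^2m/\varepsilon$, and Theorem \ref{thm:oracle} gives the claim. Otherwise $M=nm/\varepsilon+nm/\gamma$, so $\lambda\le\gamma$. Then Theorem \ref{thm:margin} gives the claim, with $\hL$ minimized over validated pairs in $\Theta_\lambda\times\mathbb R^n$.

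For the lower bound, suppose an algorithm succeeds with $N$ samples. Since $\Theta_1\subseteq\Theta_\gamma$, Theorem \ref{thm:lower}(a) gives $N\ge c\,nm/\varepsilon$. By ignoring data, the algorithm also succeeds with $N'=\max\{N,nm\}\lesssim N$ samples. By Theorem \ref{thm:lower}(b), either $c\,nm/N'<\gamma$ or $c\,n^2m/N'\le\varepsilon$. Hence $nm\min\{1/\gamma,n/\varepsilon\}\lesssim N$. Adding the two bounds gives $M\lesssim N$.
\end{proof}

\end{document}
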